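\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{geometry}

\def\T{\mathrm{\scriptscriptstyle T}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\KL{\mathrm{KL}}
\def\bx{\bm{x}}
\def\bu{\bm{u}}
\def\bU{\bm{U}}
\def\bb{\bm{\beta}}
\def\bD{\bm{\Delta}}
\def\xb{\bar{\bm{x}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE Heavy-tailed Sparse Regression on Markov-dependent Data:\\ A Sharp Sample Size Threshold and a Gap-free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse linear models are often fitted to time series with heavy-tailed errors. For covariates driven by a Markov chain with spectral gap $1-\gamma$, Fan, Guo and Jiang (2019) proved an error bound for Adaptive Huber Regression (AHR) in which the sample size $n$ is discounted to about $(1-\gamma)n$, and conjectured that the discount is sharp. We determine the minimax error in this model up to constants. Suppose that $s$ of the $d$ coefficients are non-zero, the errors have $1+\delta\le2$ moments, and the envelope of the covariates has $q>2$ moments. At confidence $1-e^{-t}$ there is a threshold at
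$$(1-\gamma)n\asymp s^{q/(q-2)}\{\log(ed/s)+t\}.$$
Below it the minimax $\ell_2$-error is infinite. Above it the minimax error is of order $[\{s\log(ed/s)+t\}/n]^{\delta/(1+\delta)}$, whatever the spectral gap. Thus the discount is unavoidable in the required sample size and absent from the error. In the original case $q=4$, a retuned AHR attains both the threshold and the rate at fixed confidence. The upper bounds allow martingale difference errors.
\end{abstract}

\section{Introduction}

Data sets in economics, finance and brain imaging often record many variables over a moderate number of time points. Sparse regression is a standard tool for such data, and its theory is well developed for independent observations with light-tailed errors \citep{CT07,BRT09}. Time series tend to violate both requirements. It is therefore natural to ask what each violation costs, in accuracy and in the amount of data needed.

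For heavy tails, \citet{SZF20} introduced Adaptive Huber Regression (AHR), which minimizes an $\ell_1$-penalized Huber loss with a robustification parameter that grows with the sample size. \citet{FGJ19} studied AHR when the covariates are functions of a stationary Markov chain with spectral gap $1-\gamma$. They assume four moments for the envelope of the covariates and $1+\delta$ conditional moments for the errors. For $\delta\le1$, their theorem gives, with high probability,
\begin{equation}\label{old}
\|\widehat{\bb}-\bb^\star\|_2\lesssim\sqrt s\left(\frac{1+\gamma}{1-\gamma}\cdot\frac{\log d}{n}\right)^{\delta/(1+\delta)}
\quad\text{if}\quad (1-\gamma)n\gg s^2\log d .
\end{equation}
Their tuning parameters depend on $\gamma$, and they conjecture that the discount of $n$ is sharp.

Other work suggests that dependence can be less costly. For the squared loss, error bounds whose leading term is free of the mixing time after a burn-in period appear in \citet{BJN20}, \citet{ZT22} and \citet{ZTPM24}. The closest result for robust sparse regression is due to \citet{HM22}. For a weighted Huber estimator, they confine the effect of Markov dependence to a sufficient sample size. They require conditionally symmetric errors, so that the Huber loss has no bias, together with drift and minorization conditions and an eigenvalue condition on the down-weighted covariates. For independent data, \citet{ZZZW26} obtain bounds in which the tails of the design govern the sample size and the tails of the errors govern the rate. Also for independent data, \citet{TLSJ26} give optimal rates without sparsity for errors of infinite variance, and \citet{LN26} treat general function classes with errors of finite variance. To our knowledge, neither the minimax error nor the necessary sample size was known in the model of \citet{FGJ19}.

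This paper determines both, for an envelope with any number $q>2$ of moments. Write $L=\log(ed/s)$. For $\delta\le 1$, the smallest $\ell_2$-error that can be guaranteed with probability $1-e^{-t}$ is
\begin{equation}\label{new}
\mathfrak R(t)\ \begin{cases}
=\infty, & (1-\gamma)n\le \frac18\, s^{q/(q-2)}(L+t),\\[4pt]
\asymp\{(sL+t)/n\}^{\delta/(1+\delta)}, & (1-\gamma)n\ge C_0\,s^{q/(q-2)}(L+t).
\end{cases}
\end{equation}
There is no logarithmic gap in either the rate or the threshold. For $q=4$ and fixed confidence, AHR itself attains \eqref{new} with tuning parameters that do not involve $\gamma$. Relative to \eqref{old}, the error loses its dependence on $\gamma$, the factor $\sqrt s$ becomes $s^{\delta/(1+\delta)}$, and $\log d$ becomes $L$. The conjecture is thus false for the error and, in order of magnitude, true for the sample size.

The main difficulty is to prove a restricted eigenvalue bound at the threshold. For independent rows, truncation and the results of \citet{RV08} and \citet{RZ13} lead to the exponent $q/(q-2)$ with extra logarithms. Those proofs symmetrize the sample, a step that is not directly available for a Markov chain. We instead count the observations whose projection on a given direction exceeds each dyadic scale, and approximate the direction by Maurey's random sampling with an accuracy suited to that scale. Multiscale sampling of this kind goes back to \citet{Bou14} and \citet{HR17}, and a change of measure was used for lower tails of quadratic forms by \citet{Oli16}. Here we measure the approximation in $L_q$ and give the scales geometrically decaying error budgets, which removes all extra logarithms. The same scales yield an estimator that is optimal at every confidence level.

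Section \ref{sec2} describes the model and two estimators. Section \ref{sec3} states the assumptions and theorems. Section \ref{sec4} derives the upper bounds from three propositions. Section \ref{sec5} proves these propositions and the lower bounds, and Section \ref{sec6} discusses limitations.

\section{Model and Methodology}\label{sec2}

We observe $(\bx_i,y_i)\in\mathbb R^d\times\mathbb R$ with
$$y_i=\bx_i^\T\bb^\star+\varepsilon_i,\qquad \bx_i=\bm f_i(Z_i),\qquad i=1,\dots,n,$$
where $\{Z_i\}$ is a Markov chain on a standard Borel space, the $\bm f_i$ are measurable maps, and $\bb^\star$ has at most $s$ non-zero entries, $1\le s\le d$. The parameters $\gamma,q,\sigma,\delta$ are specified in Section \ref{sec3}. Throughout,
$$p=1+\min\{\delta,1\},\qquad L=\log(ed/s),\qquad N=(1-\gamma)n .$$
Let $\psi_\tau(z)=\max\{-\tau,\min\{z,\tau\}\}$, and let $h_\tau(z)=\int_0^z\psi_\tau$ be the Huber loss. The AHR estimator is any
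\begin{equation}\label{ahr}
\widehat{\bb}_{\tau,\lambda}\in\arg\min_{\bb}\ H_\tau(\bb)+\lambda\|\bb\|_1,\qquad H_\tau(\bb)=\frac1n\sum_{i=1}^nh_\tau(y_i-\bx_i^\T\bb).
\end{equation}

Our second estimator is designed for a prescribed confidence $1-e^{-t}$. It tests a candidate $\bb$ with many Huber scores at once, clipping an observation more strongly when its covariate is large in the direction being tested. Put
$$R=4\sqrt s,\qquad K=(4R^2\sigma^q)^{1/(q-2)},\qquad B=RK,\qquad \xb_i=\bx_i1\{\|\bx_i\|_\infty\le K\}.$$
The set of scales is $\mathcal B=\{2^j:j\in\mathbb Z,\ 2^{-8}\le2^j\le B\}$. For $b\in\mathcal B$ define
\begin{equation}\label{wk}
w_b=\eta\{(b/B)^{2/q}+b^{-(1-2/q)}\},\qquad k_b=\big\lceil4q(B/b)^{2-4/q}w_b^{-2/q}\big\rceil .
\end{equation}
Both parts of $w_b$ are geometric sequences, so we can fix $\eta>0$, depending only on $q$, such that $\sum_bw_b\le10^{-7}$. Let $\nu_b$ be the law of the average of $k_b$ independent vectors, each equal to $\bm0$ with probability $1/2$ and to each of $\pm R\bm e_1,\dots,\pm R\bm e_d$ with probability $1/(4d)$.

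Generate $\omega=(J,(\bU_b)_{b\in J})$ by placing each scale $b$ in $J$ independently with probability $w_b$, and then drawing independent $\bU_b\sim\nu_b$. Denote the law of $\omega$ by $\Pi$. Let $b_i$ be the largest $b\in J$ with $|\xb_i^\T\bU_b|>2b$, and set
$$\theta_i(\omega)=\mathrm{sign}(\xb_i^\T\bU_{b_i})\,\vartheta_{b_i},\qquad \vartheta_b=\min\{b/\bar\tau,2^{-7}\},\qquad\bar\tau=\Big(\frac n{sL+t}\Big)^{1/p}.$$
If there is no such $b$, set $\theta_i(\omega)=0$. The \emph{multiscale estimator} is
\begin{equation}\label{multi}
\begin{split}
\widetilde{\bb}&\in\arg\min\{\|\bb\|_1:T(\bb)\le4e^t\},\\
T(\bb)&=\int\exp\Big(\sum_{i=1}^n\big[\psi_1\{\theta_i(y_i-\bx_i^\T\bb)\}-2|\theta_i|^p\big]\Big)\,\Pi(d\omega).
\end{split}
\end{equation}
The integral is a finite sum, so the constraint set is closed. If it is empty, put $\widetilde{\bb}=\bm0$. The exponential statistic follows \citet{Cat12} and \citet{WR23}, and averaging such statistics over a prior follows \citet{AC11}. Minimizing the $\ell_1$-norm over a confidence set is the principle of the Dantzig selector \citep{CT07}.

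\section{Assumptions and Theorems}\label{sec3}

We make four assumptions. The first two concern the chain and the covariates.

\begin{assumption}[Spectral gap]\label{a1}
The chain is stationary with invariant law $\pi$, and its Markov operator has norm at most $\gamma<1$ on the mean-zero functions in $L_2(\pi)$.
\end{assumption}

\begin{assumption}[Envelope with $q$ moments]\label{a2}
There are $q>2$ and a function $M$ such that $\max_i\|\bm f_i\|_\infty\le M$ holds $\pi$-almost everywhere and $\int M^qd\pi\le\sigma^q$.
\end{assumption}

Let $\E_i$ denote conditional expectation given $Z_1,\dots,Z_i,\varepsilon_1,\dots,\varepsilon_{i-1}$.

\begin{assumption}[Errors with $1+\delta$ moments]\label{a3}
For some $\delta,v>0$ and all $i$, almost surely $\E_i\varepsilon_i=0$ and $\E_i|\varepsilon_i|^{1+\delta}\le v$.
\end{assumption}

\begin{assumption}[Restricted eigenvalue]\label{a4}
Let $\bm\Sigma_n=n^{-1}\sum_i\E[\bx_i\bx_i^\T]$. There are $\kappa>0$ and a set $S$ of size $s$ containing the support of $\bb^\star$ such that $\bu^\T\bm\Sigma_n\bu\ge2\kappa\|\bu\|_2^2$ on $\mathcal C=\{\bu:\|\bu_{S^c}\|_1\le3\|\bu_S\|_1\}$.
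\end{assumption}

The setting of \citet{FGJ19} is the special case in which $q=4$, $S$ is the support, and, given the path of the chain, the errors are drawn independently from laws $g(\cdot|Z_i)$. Assumption \ref{a3} also lets an error influence later covariates, as in an autoregression.

Dividing $\bx_i$ by $\sqrt\kappa$ and $y_i$ by $v^{1/(1+\delta)}$, \emph{we take $\kappa=v=1$ throughout}, including in \eqref{multi}. Then $\sigma^2\ge2$ and $\E_i|\varepsilon_i|^p\le1$. In the original units, the error bounds are multiplied by $v^{1/(1+\delta)}/\sqrt\kappa$. The constants $C,C_0,C_1$ depend only on $(q,\sigma)$, and $C$ may change from line to line. Our sample size condition is
\begin{equation}\label{size}
(1-\gamma)n\ge C_0\,s^{q/(q-2)}(L+t).
\end{equation}

\begin{theorem}[AHR]\label{t1}
There are $C_0,C_1,C$ with the following property. Let $t\ge1$, $\ell=L+t$ and $1\le m\le s$. Suppose that Assumptions \ref{a1}--\ref{a4} and \eqref{size} hold, and that
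\begin{equation}\label{size2}
n\ge C_0\sqrt m\,s^{(q-1)/(q-2)}\ell ,
\end{equation}
which is implied by \eqref{size} if $q\le4$ or $m=1$. Take
$$\tau=\Big(\frac n{m\ell}\Big)^{1/p},\qquad\lambda=\frac{C_1}{\sqrt m}\Big(\frac{m\ell}n\Big)^{1-1/p}.$$
Then, with probability at least $1-e^{-t}-C(m\ell)^{-\min\{q/2-1,1\}}$,
$$\|\widehat{\bb}_{\tau,\lambda}-\bb^\star\|_2\le C\sqrt s\,\lambda,\qquad\|\widehat{\bb}_{\tau,\lambda}-\bb^\star\|_1\le Cs\lambda .$$
\end{theorem}

Two choices of $m$ are of interest. The choice $m=1$, $\ell=2\log(ed)$ needs neither $s$ nor $\gamma$. It gives the theorem of \citet{FGJ19} with $\gamma$ removed from the tuning and from the error, and extends it to every $q>2$. The choice $m=s$ gives, in their case $q=4$,
$$\|\widehat{\bb}_{\tau,\lambda}-\bb^\star\|_2\le C\Big(\frac{s(L+t)}n\Big)^{1-1/p}\quad\text{if}\quad(1-\gamma)n\ge C_0s^2(L+t),$$
with probability at least $1-e^{-t}-C/(sL)$. Note that $sL\ge\log(ed)$.

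The multiscale estimator dispenses with \eqref{size2}, has an exponentially small failure probability, and replaces $s(L+t)$ by $sL+t$.

\begin{theorem}[All moments and confidence levels]\label{t2}
There are $C_0,C$ such that, for $t\ge1$, Assumptions \ref{a1}--\ref{a4} and \eqref{size} imply
$$\|\widetilde{\bb}-\bb^\star\|_2\le C\Big(\frac{sL+t}n\Big)^{1-1/p},\qquad\|\widetilde{\bb}-\bb^\star\|_1\le C\sqrt s\Big(\frac{sL+t}n\Big)^{1-1/p}$$
with probability at least $1-e^{-t}$.
\end{theorem}

Both the $\ell_2$-rate and condition \eqref{size} are optimal. Let $\mathcal P$ be the class of models satisfying Assumptions \ref{a1}--\ref{a4} with given $(n,d,s,\gamma,q,\sigma,\delta)$. With $\inf\emptyset=\infty$, define
$$\mathfrak R(t)=\inf\Big\{r>0:\ \text{some estimator }\check{\bb}\text{ has }\sup_{\mathcal P}\P(\|\check{\bb}-\bb^\star\|_2>r)\le e^{-t}\Big\}.$$

\begin{theorem}[Lower bounds]\label{t3}
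Let $\sigma\ge5$, $t\ge3$ and $0\le\gamma<1$.

\noindent{\rm(a)} If $(1-\gamma)n\le\frac18s^{q/(q-2)}(L+t)$, then $\mathfrak R(t)=\infty$.

\noindent{\rm(b)} For every $n$, $\mathfrak R(t)\ge c_\delta\{(sL+t)/n\}^{1-1/p}$, where $c_\delta>0$ depends only on $\delta$.

\noindent Both statements remain true if $\mathcal P$ is restricted to reversible finite-state chains, maps $\bm f_i$ not depending on $i$, $\bm\Sigma_n=2\bm I$, and errors drawn independently from laws $g(\cdot|Z_i)$ given the chain.
\end{theorem}

Theorems \ref{t2} and \ref{t3} together prove \eqref{new}. Once $n$ exceeds the threshold by a constant factor, the minimax error has the same order as for $n$ independent observations.

\section{Proofs of Theorems \ref{t1} and \ref{t2}}\label{sec4}

The upper bounds rest on three propositions, stated under Assumptions \ref{a1}--\ref{a4} with $t\ge1$. Define
$$\chi_i=1\{|\varepsilon_i|\le2\},\qquad\mathcal U=\{\bu:\|\bu\|_2=1,\ \|\bu\|_1\le R,\ \bu^\T\bm\Sigma_n\bu\ge1\}.$$
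By Markov's inequality, $\E_i\chi_i\ge1/2$. The first proposition is a restricted eigenvalue bound that uses only observations with a small error and a moderate covariate.

\begin{proposition}\label{p1}
If \eqref{size} holds with $C_0$ large enough, then with probability at least $1-e^{-t}/2$,
\begin{equation}\label{re}
\frac1n\sum_{i=1}^n\|\xb_i\|_\infty^q\le4\sigma^q\qquad\text{and}\qquad\inf_{\bu\in\mathcal U}\frac1n\sum_{i=1}^n\chi_i(\xb_i^\T\bu)^2\ge10^{-3}.
\end{equation}
\end{proposition}

The second proposition controls the Huber score. Write
\begin{equation}\label{center}
\psi_\tau(\varepsilon_i)=\xi_i+a_i\chi_i,\qquad a_i=\frac{\E_i\psi_\tau(\varepsilon_i)}{\E_i\chi_i},\qquad\bm g=\frac1n\sum_{i=1}^n\xi_i\bx_i .
\end{equation}
Then $\E_i\xi_i=0$. Also $|a_i|\le2\tau^{1-p}$, because $|\psi_\tau(z)-z|\le\tau^{1-p}|z|^p$. The vector $\bm g$ is an average of martingale differences, which is why $\gamma$ does not affect its size. The bias $a_i\chi_i$ is carried by the observations that supply curvature, so it can be absorbed without a factor $\sqrt s$. A related Euclidean treatment of the Huber bias appears in \citet{FLW17}.

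\begin{proposition}\label{p2}
Let $\ell,m,\tau,\lambda$ be as in Theorem \ref{t1}, with $C_1$ large enough, and suppose $N\ge m\ell$. With probability at least $1-e^{-t}/2-C(m\ell)^{-\min\{q/2-1,1\}}$,
$$|\bm g^\T\bu|\le\frac\lambda4\|\bu\|_1+\frac{\sqrt s\lambda}{8\sigma}\|\bu\|_2\qquad\text{for all }\bu\in\mathbb R^d .$$
\end{proposition}

The third proposition shows that the constraint in \eqref{multi} keeps $\bb^\star$ and rejects distant candidates.

\begin{proposition}\label{p3}
There is $A$, depending only on $(q,\sigma)$, such that if \eqref{size} holds with $C_0$ large enough, then with probability at least $1-e^{-t}$,
$$T(\bb^\star)\le4e^t<T(\bb^\star-\rho\bu)\qquad\text{for all }\bu\in\mathcal U,\ \rho\ge A\bar\tau^{1-p}.$$
\end{proposition}

We will use the following consequences of the definitions of $K$ and $B$:
\begin{equation}\label{ident}
K^q=4\sigma^qB^2,\qquad B^{q-2}=4(R\sigma)^q,\qquad B^2\le Cs^{q/(q-2)},\qquad B^{2-4/q}\le Cs .
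\end{equation}
Moreover, $|\xb_i^\T\bu|\le B$ for all $\bu\in\mathcal U$.

\begin{proof}[Proof of Theorem \ref{t1}]
Fix $C_1\ge\sigma$ as in Proposition \ref{p2}, and put $\rho=7000\sqrt s\lambda$. By \eqref{ident},
$$B\rho/\tau=7000\,C_1B\sqrt{sm}\,\ell/n\le C\sqrt m\,s^{(q-1)/(q-2)}\ell/n .$$
For large $C_0$, conditions \eqref{size} and \eqref{size2} therefore give $B\rho\le\tau/2$, $\tau\ge8$ and $N\ge m\ell$. We work on the events of Propositions \ref{p1} and \ref{p2}.

\emph{Step 1: a lower bound for the loss.} If $\chi_i=1$, then $|\varepsilon_i|\le\tau/2$. Integrating $\psi_\tau$ in that case, and using convexity otherwise, we get
$$h_\tau(\varepsilon_i-z)-h_\tau(\varepsilon_i)+\psi_\tau(\varepsilon_i)z\ge\chi_ih_{\tau/2}(z),\qquad z\in\mathbb R .$$
Since $h_{\tau/2}(z)=\max_{|c|\le\tau/2}(cz-c^2/2)$ and $2|a_i|\le4\le\tau/2$, we also have $a_iz\le h_{\tau/2}(z)/2+a_i^2$. With \eqref{center}, this yields, for every $\bD$,
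\begin{equation}\label{loss}
H_\tau(\bb^\star+\bD)-H_\tau(\bb^\star)\ge Q(\bD)-\bm g^\T\bD-4\tau^{2-2p},\qquad Q(\bD)=\frac1{2n}\sum_i\chi_ih_{\tau/2}(\bx_i^\T\bD).
\end{equation}

\emph{Step 2: the possible directions.} Call $\bD$ admissible if $\|\bD\|_2\le\rho$ and the objective in \eqref{ahr} is no larger at $\bb^\star+\bD$ than at $\bb^\star$. We have $\|\bb^\star+\bD\|_1-\|\bb^\star\|_1\ge\|\bD\|_1-2\|\bD_S\|_1$ and $4\tau^{2-2p}=4m\lambda^2/C_1^2\le\sqrt s\lambda\rho/(8\sigma)$. By \eqref{loss} and Proposition \ref{p2}, an admissible $\bD$ satisfies
\begin{equation}\label{basic}
Q(\bD)+\frac34\lambda\|\bD\|_1\le2\lambda\|\bD_S\|_1+\frac{\sqrt s\lambda\rho}{4\sigma}.
\end{equation}
If $\bD\notin\mathcal C$, then $\|\bD_S\|_1<\|\bD\|_1/4$, and \eqref{basic} gives $\|\bD\|_1\le\sqrt s\rho/\sigma$. Hence every admissible $\bD$, in $\mathcal C$ or not, has $\|\bD\|_1\le R\rho$.

We next extend Assumption \ref{a4} beyond the cone. Given any $\bu$, let $\bu'=\bu+s^{-1}\|\bu\|_1\bm\zeta$, where $\bm\zeta$ has independent uniform signs on $S$ and vanishes elsewhere. Then $\|\bu'_S\|_1\ge\|\bu\|_1-\|\bu_S\|_1=\|\bu'_{S^c}\|_1$, so $\bu'\in\mathcal C$. Apply Assumption \ref{a4} to $\bu'$ and average over $\bm\zeta$. The diagonal entries of $\bm\Sigma_n$ are at most $\sigma^2$, so
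$$\bu^\T\bm\Sigma_n\bu\ge2\|\bu\|_2^2-\sigma^2\|\bu\|_1^2/s .$$
Consequently $\bD/\rho\in\mathcal U$ whenever $\bD$ is admissible and $\|\bD\|_2=\rho$.

\emph{Step 3: conclusion.} For such a $\bD$ we have $|\xb_i^\T\bD|\le B\rho\le\tau/2$. Then \eqref{re} gives
$$Q(\bD)\ge\frac1{4n}\sum_i\chi_i(\xb_i^\T\bD)^2\ge\frac{\rho^2}{4000}=\frac74\sqrt s\lambda\rho ,$$
whereas \eqref{basic} gives $Q(\bD)\le\frac32\sqrt s\lambda\rho$. So no admissible vector has norm $\rho$. By convexity of the objective, $\|\widehat{\bb}_{\tau,\lambda}-\bb^\star\|_2<\rho$. This difference is therefore admissible, and its $\ell_1$-norm is at most $R\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
On the event of Proposition \ref{p3}, $\bb^\star$ is feasible in \eqref{multi}, so $\|\widetilde{\bb}\|_1\le\|\bb^\star\|_1$. Hence $\bD=\bb^\star-\widetilde{\bb}$ satisfies $\|\bD_{S^c}\|_1\le\|\bD_S\|_1$ and $\|\bD\|_1\le2\sqrt s\|\bD\|_2$. If $\bD\ne\bm0$, then $\bD/\|\bD\|_2\in\mathcal U$, and the feasibility of $\widetilde{\bb}$ forces $\|\bD\|_2<A\bar\tau^{1-p}$.
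\end{proof}

\section{Other Technical Proofs}\label{sec5}

We use the change of measure inequality: for probability measures $\mu,\mu'$ on a finite set and any function $F$,
\begin{equation}\label{dv}
\int F\,d\mu'\le\KL(\mu'\|\mu)+\log\int e^Fd\mu .
\end{equation}
It is deterministic, so $\mu'$ may depend on the data.

\subsection{Proof of Proposition \ref{p1}}

We need two lemmas, which are proved after the proposition. For $\bu\in\mathcal U$, let $\nu_{b,\bu}$ be the law of the average of $k_b$ independent vectors, each equal to $R\,\mathrm{sign}(u_j)\bm e_j$ with probability $|u_j|/R$ for $j=1,\dots,d$, and to $\bm0$ otherwise. This law has mean $\bu$. Put
$$e_{ib}(\bU)=|\xb_i^\T(\bU-\bu)|^q/b^q .$$

\begin{lemma}\label{l1}
For all $\bu\in\mathcal U$ and $b\in\mathcal B$,
\begin{gather}
\KL(\nu_{b,\bu}\|\nu_b)\le k_bL,\qquad\int e_{ib}\,d\nu_{b,\bu}\le\frac{w_b}{b^2}\cdot\frac{\|\xb_i\|_\infty^q}{4\sigma^q},\label{maurey}\\
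8+8\log(1/w_b)\le k_b\le Cw_b\min\{B^2/b^2,\ s\}.\label{kb}
\end{gather}
\end{lemma}

\begin{lemma}\label{l2}
Let $\phi_i=\phi_i(Z_i)$ take values in $[0,1]$, and let $\widehat\phi=n^{-1}\sum_i\phi_i$ and $\bar\phi=\E\widehat\phi$. For $a>0$, each of the events $\{\widehat\phi>3\bar\phi/2+a\}$ and $\{\widehat\phi<\bar\phi/2-a\}$ has probability at most $e^{-Na/18}$. If the $\phi_i$ are indicators, then
$$\E e^{ND/18}\le3,\qquad\text{where }D=\frac{\bar\phi}8-\frac1n\sum_i\chi_i\phi_i .$$
\end{lemma}

\begin{proof}[Proof of Proposition \ref{p1}]
Apply Lemma \ref{l2} with $\phi_i=\|\xb_i\|_\infty^q/K^q$ and $a=1/(2B^2)$. By \eqref{ident}, $\bar\phi\le1/(4B^2)$, so the first inequality in \eqref{re} fails with probability at most $e^{-N/(36B^2)}\le e^{-t}/4$.

For a scale $b$ and a fixed vector $\bU$, let $D_b(\bU)$ be the variable $D$ of Lemma \ref{l2} for $\phi_i=1\{|\xb_i^\T\bU|>2b\}$. By Markov's inequality and \eqref{kb}, the bound $\int e^{ND_b/18}d\nu_b\le e^{k_bt}$ fails with probability at most $3e^{-k_bt}\le3e^{-8t}w_b$. These probabilities sum to less than $e^{-t}/4$. Assume from now on that none of the above bounds fails. By \eqref{dv}, Lemma \ref{l1} and \eqref{size},
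\begin{equation}\label{Db}
\int D_b\,d\nu_{b,\bu}\le\frac{18k_b(L+t)}N\le\frac{w_b}{2b^2}\qquad\text{for all }\bu\in\mathcal U,\ b\in\mathcal B .
\end{equation}

Fix $\bu\in\mathcal U$ and write $z_i=\xb_i^\T\bu$. Considering the cases $e_{ib}\le1$ and $e_{ib}>1$ shows that
$$1\{|z_i|>3b\}-e_{ib}(\bU)\le1\{|\xb_i^\T\bU|>2b\}\le1\{|z_i|>b\}+e_{ib}(\bU).$$
By \eqref{maurey}, both $n^{-1}\sum_i\int e_{ib}\,d\nu_{b,\bu}$ and its expectation are at most $w_b/b^2$. Hence \eqref{Db} implies
\begin{equation}\label{count}
\frac1n\sum_i\chi_i1\{|z_i|>b\}\ge\frac1{8n}\sum_i\P(|z_i|>3b)-\frac{2w_b}{b^2}.
\end{equation}
For $0\le z\le B$,
\begin{equation}\label{dyadic}
\sum_{b\in\mathcal B}b^21\{z>b\}\le\frac43z^2,\qquad\sum_{b\in\mathcal B}b^21\{3b<z\le6b\}\ge\frac{z^2-9\cdot2^{-16}}{36}.
\end{equation}
Also $n^{-1}\sum_i\E z_i^2\ge\bu^\T\bm\Sigma_n\bu-R^2\sigma^qK^{2-q}\ge3/4$. Multiplying \eqref{count} by $b^2$ and summing over $b$ gives
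$$\frac4{3n}\sum_i\chi_iz_i^2\ge\frac{3/4-9\cdot2^{-16}}{288}-2\cdot10^{-7}>2\cdot10^{-3},$$
which proves \eqref{re}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l1}]
Let $\mu'$ and $\mu$ be the laws of one summand in the definitions of $\nu_{b,\bu}$ and $\nu_b$. By Jensen's inequality,
$$\KL(\mu'\|\mu)\le\log\sum_{\bm z}\frac{\mu'(\bm z)^2}{\mu(\bm z)}\le\log\Big(2+\frac{4d\|\bu\|_2^2}{R^2}\Big)=\log\Big(2+\frac d{4s}\Big)\le L .$$
Tensorization and data processing give the first bound in \eqref{maurey}. Symmetrizing the $k_b$ summands and applying Khintchine's inequality, with $\xb_i$ fixed, gives
$$\int|\xb_i^\T(\bU-\bu)|^q\,\nu_{b,\bu}(d\bU)\le(4q/k_b)^{q/2}R^q\|\xb_i\|_\infty^q\le w_b(b/B)^{q-2}R^q\|\xb_i\|_\infty^q .$$
The second bound in \eqref{maurey} now follows from \eqref{ident}.

The lower bound in \eqref{kb} follows from $k_b\ge4qw_b^{-2/q}$ and $e^z\ge1+z$. For the upper bound, \eqref{wk} gives
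$$k_b/w_b\le8q(B/b)^{2-4/q}w_b^{-2},\qquad w_b^{-2}\le\eta^{-2}\min\{(B/b)^{4/q},b^{2-4/q}\}.$$
It remains to use $B^{2-4/q}\le Cs$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
We use Theorem 1.1 of \citet{JSF18} in the following form. Under Assumption \ref{a1}, if $|F_i|\le1$, $\int F_i\,d\pi=0$ and $n^{-1}\sum_i\int F_i^2d\pi\le V$, then for $\epsilon>0$,
$$\P\Big(\frac1n\sum_iF_i(Z_i)>\epsilon\Big)\le\exp\Big(-\frac{(1-\gamma)n\epsilon^2}{2(1+\gamma)V+10\epsilon}\Big).$$
Take $F_i=\pm(\phi_i-\E\phi_i)$, $V=\bar\phi$ and $\epsilon=\bar\phi/2+a$. The denominator is at most $18\epsilon$, which proves the first claim.

If $\phi_i$ is an indicator, then $\E_ie^{-\chi_i\phi_i}\le1-\phi_i(1-e^{-1})/2\le e^{-\phi_i/4}$. Thus $D'=\widehat\phi/4-n^{-1}\sum_i\chi_i\phi_i$ satisfies $\E e^{nD'}\le1$. Since $D=(\bar\phi/2-\widehat\phi)/4+D'$, we have $\P(D>a)\le e^{-Na/9}+e^{-na/2}\le2e^{-Na/9}$. Therefore $\E e^{ND/18}\le1+\int_0^\infty2e^{z}e^{-2z}dz=3$.
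\end{proof}

\subsection{Proof of Proposition \ref{p2}}

We combine the self-normalization of \citet{BT08} with a soft-thresholding of the score. The latter is a known way to replace $\log d$ by $L$; see \citet{SZ13}, and also \citet{BLT18}.

\begin{proof}[Proof of Proposition \ref{p2}]
Put $\alpha=\min\{q/2,2\}$ and $M_i=M(Z_i)$. Since $\tau\ge1$, Minkowski's inequality in \eqref{center} gives $\E_i|\xi_i|^k\le3^k\tau^{k-p}$ for real $k\ge2$. We first bound
$$W=\frac1n\sum_iM_i^2(\xi_i^2+\E_i\xi_i^2).$$

The variables $Y_i=M_i^2/\sigma^2$ have $\E Y_i^\alpha\le1$. The average of $Y_i1\{Y_i>N\}$ has mean at most $N^{1-\alpha}$. The average of $Y_i1\{Y_i\le N\}$ has mean at most $1$ and variance at most $(2/N)N^{2-\alpha}$, because correlations at lag $k$ are at most $\gamma^k$. The inequalities of Markov and Chebyshev give
$$\P\Big(\frac1n\sum_iM_i^2>3\sigma^2\Big)\le3N^{1-\alpha}\le3(m\ell)^{1-\alpha}.$$
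The martingale differences $X_i=M_i^2(\xi_i^2-\E_i\xi_i^2)$ have $\E|X_i|^\alpha\le C\tau^{2\alpha-p}$. By \citet{vBE65}, $\E|\sum_iX_i|^\alpha\le2\sum_i\E|X_i|^\alpha$ for martingale differences and $1\le\alpha\le2$. Hence
$$\P\Big(\frac1n\sum_iX_i>\tau^{2-p}\Big)\le C(\tau^p/n)^{\alpha-1}=C(m\ell)^{1-\alpha}.$$
So the event $\mathcal E=\{W\le W_0\}$, where $W_0=(1+54\sigma^2)\tau^{2-p}$, has probability at least $1-C(m\ell)^{1-\alpha}$.

The inequality $e^{z-z^2/2}\le1+z+z^2/2$ holds for all real $z$. Applying it to $z=\theta\xi_ix_{ij}$ and conditioning successively gives $\E\exp(\theta ng_j-\theta^2nW/2)\le1$ for every real $\theta$. Consequently, for $z>0$,
$$\P(|g_j|>z,\ \mathcal E)\le2e^{-nz^2/(2W_0)}=2e^{-\Lambda\ell z^2/\lambda^2},\qquad\Lambda=\frac{C_1^2}{2+108\sigma^2}.$$
Choose $C_1$ so that $\Lambda\ge256\sigma^2$, and let $r_j=(|g_j|-\lambda/4)_+$. Since $de^{-\ell}\le se^{-t}$,
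$$\E[\|\bm r\|_2^21_{\mathcal E}]\le d\int_0^\infty4z\,e^{-\Lambda\ell(1/16+z^2/\lambda^2)}dz\le\frac{2s\lambda^2e^{-t}}\Lambda .$$
Thus $\P\{\|\bm r\|_2>\sqrt s\lambda/(8\sigma),\ \mathcal E\}\le e^{-t}/2$. The result follows from $|\bm g^\T\bu|\le\lambda\|\bu\|_1/4+\|\bm r\|_2\|\bu\|_2$.
\end{proof}

\subsection{Proof of Proposition \ref{p3}}

\begin{proof}[Proof of Proposition \ref{p3}]
\emph{Step 1: two exponential bounds.} Fix $\omega$, so that $\theta_i$ is a function of $Z_i$. We have $e^z\le1+z+z^2$ on $[-1,1]$. Both $|\psi_1(z)-z|$ and $\psi_1(z)^2$ are at most $|z|^p$. Hence
$$\E_ie^{\pm\psi_1(\theta_i\varepsilon_i)}\le1+2|\theta_i|^p,$$
and so $\E T(\bb^\star)\le1$. Because $|\theta_i|\le2^{-7}$, we have $1-e^{-32|\theta_i|^p}\ge16|\theta_i|^p$, and $e^{-\psi_1(\theta_i\varepsilon_i)}\ge1/2$ when $\chi_i=1$. With $\E_i\chi_i\ge1/2$, this gives
$$\E_ie^{-\psi_1(\theta_i\varepsilon_i)-32\chi_i|\theta_i|^p}\le1+2|\theta_i|^p-4|\theta_i|^p\le e^{-2|\theta_i|^p}.$$
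Therefore $\E T'\le1$, where
$$T'=\int\exp\Big(\sum_i\big[-\psi_1(\theta_i\varepsilon_i)+2|\theta_i|^p-32\chi_i|\theta_i|^p\big]\Big)\,\Pi(d\omega).$$
With probability at least $1-e^{-t}$, we have $T(\bb^\star)\le4e^t$, $T'\le4e^t$ and \eqref{re}. The rest of the proof is deterministic on this event.

\emph{Step 2: the gain at each scale.} Fix $\bu\in\mathcal U$ and $\rho\ge A\bar\tau^{1-p}$, where $A\ge2^{14}$. By \eqref{size}, $\bar\tau\ge1$. Put $G_b=\min\{\rho b\vartheta_b,1/2\}$, which is non-decreasing in $b$. Since $b\ge2^{-8}$, we have $64\vartheta_b^{p-1}\le2^{14}b\bar\tau^{1-p}\le\rho b$. Also $64\vartheta_b^p\le1/2$. Hence
\begin{equation}\label{comp}
32\vartheta_b^p\le G_b/2 .
\end{equation}
If $b>2^{-7}\bar\tau$, then $\rho b\vartheta_b\ge2^{-14}\rho\bar\tau\ge1$. It follows that $G_b=\min\{\rho b^2/\bar\tau,1/2\}$ for every $b$. Take $C_0$ large enough that $n\ge2AB^2(L+t)$. Then, by \eqref{kb}, for $A$ large enough,
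\begin{equation}\label{gain}
\frac{nG_b}{b^2}\ge A\min\Big\{sL+t,\ \frac{B^2}{b^2}(L+t)\Big\}\ge\max\Big\{\frac{2k_bL}{w_b},\ 10^7t\Big\}.
\end{equation}

\emph{Step 3: the change of measure.} Let $z_i=\xb_i^\T\bu$, and define
$$I_b=\{i:\chi_i=1,\ 3b<|z_i|\le6b\},\qquad J=\{b\in\mathcal B:|I_b|\ge20nw_b/b^2\}.$$
The sets $I_b$ are disjoint. By \eqref{re} and \eqref{dyadic},
\begin{equation}\label{mass}
\frac1n\sum_{b\in J}b^2|I_b|\ge\frac{10^{-3}-9\cdot2^{-16}}{36}-20\sum_bw_b\ge10^{-5}.
\end{equation}
Let $\Pi'$ be the law of $\omega$ with this fixed $J$ and independent $\bU_b\sim\nu_{b,\bu}$. By Lemma \ref{l1},
$$\KL(\Pi'\|\Pi)\le1+\sum_{b\in J}\{\log(1/w_b)+k_bL\}\le1+2L\sum_{b\in J}k_b .$$
Apply \eqref{dv} to $T(\bb^\star-\rho\bu)$ and to $T'$, and add the results. Since $\xb_i=\bx_i$ whenever $\theta_i\ne0$, we obtain
\begin{equation}\label{sum}
\log T(\bb^\star-\rho\bu)+\log T'\ge\int\sum_i\Gamma_i\,d\Pi'-2-4L\sum_{b\in J}k_b,
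\end{equation}
where $\Gamma_i=\psi_1(\theta_i\varepsilon_i+\rho\theta_iz_i)-\psi_1(\theta_i\varepsilon_i)-32\chi_i|\theta_i|^p$.

\emph{Step 4: a pointwise bound.} Write $e_{ib}=e_{ib}(\bU_b)$. We claim that
\begin{equation}\label{point}
\Gamma_i\ge\sum_{b\in J}G_b\Big(\frac12\,1\{i\in I_b\}-5e_{ib}\Big).
\end{equation}
If $|\xb_i^\T\bU_b|\le2b$, then the term with index $b$ is non-positive, since $i\in I_b$ would imply $e_{ib}>1$. This proves \eqref{point} when $\theta_i=0$.

Otherwise write $c=b_i$. The terms with $b>c$ are non-positive, $i$ belongs to at most one $I_b$, and $G_b\le G_c$ for $b\le c$. So the right side of \eqref{point} is at most $G_c(\chi_i/2-5e_{ic})$. There are two cases.

Suppose $e_{ic}\le1$. Then $\mathrm{sign}(\theta_i)z_i>c$, so $\rho\theta_iz_i\ge G_c$. The increment of $\psi_1$ in $\Gamma_i$ is non-negative. If $\chi_i=1$, it is at least $G_c$, because $|\theta_i\varepsilon_i|\le1/2$. By \eqref{comp}, $\Gamma_i\ge\chi_iG_c/2$.

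Suppose $e_{ic}>1$. Then $\mathrm{sign}(\theta_i)z_i\ge-ce_{ic}^{1/q}\ge-ce_{ic}$. The increment of $\psi_1$ is at least $-\min\{2,\rho c\vartheta_ce_{ic}\}\ge-4G_ce_{ic}$. By \eqref{comp}, $\Gamma_i\ge-4G_ce_{ic}-G_c/2\ge G_c(1/2-5e_{ic})$. This proves \eqref{point}.

\emph{Step 5: conclusion.} By \eqref{maurey} and \eqref{re}, $\sum_i\int e_{ib}\,d\Pi'\le nw_b/b^2\le|I_b|/20$ for $b\in J$. So \eqref{point} gives $\int\sum_i\Gamma_i\,d\Pi'\ge\frac14\sum_{b\in J}G_b|I_b|$. By \eqref{gain}, $4Lk_b\le G_b|I_b|/8$ for $b\in J$. By \eqref{gain} and \eqref{mass}, $\sum_{b\in J}G_b|I_b|\ge100t$. Substituting in \eqref{sum},
$$\log T(\bb^\star-\rho\bu)\ge12t-2-\log(4e^t)>\log(4e^t),$$
as required.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

Both parts use the chain of \citet{LP04}. It starts with a draw from $\pi$. At each step it stays in place with probability $\gamma$ and otherwise makes a fresh draw from $\pi$. This chain is reversible, and its Markov operator has norm $\gamma$ on the mean-zero functions. Let $k=\lfloor d/s\rfloor$, so that $2k\ge e^{L-1}$, and fix disjoint blocks of coordinates $S_1,\dots,S_k$ of size $s$.

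\begin{proof}[Proof of Theorem \ref{t3}(a)]
We construct a design whose block sums vanish except on rare draws. Put $\varrho=\frac12s^{-q/(q-2)}$. A draw from $\pi$ consists of a Bernoulli($\varrho$) variable $\iota$ and uniform signs $\zeta_1,\dots,\zeta_d,\zeta_1',\dots,\zeta_k'$, all independent. Define
$$\frac{x_j}{\sqrt2}=\zeta_j-\frac1s\sum_{j'\in S_l}\zeta_{j'}+\frac{\iota\zeta_l'}{\sqrt{\varrho s}}\qquad\text{for }j\in S_l,$$
and $x_j=\sqrt2\zeta_j$ outside the blocks. Then $\E[\bx\bx^\T]=2\bm I$. The envelope $M=\sqrt2\{2+\iota(\varrho s)^{-1/2}\}$ has $L_q$-norm at most $\sqrt2(2+\sqrt2)<5$.

Fix $r>0$. Let $\varepsilon_i=0$, and draw $\bb^\star$ uniformly from the $2k$ vectors $\pm2r\bm1_{S_l}$, which are more than $2r$ apart. Let $F$ be the number of fresh draws with $\iota=1$, including the initial draw. The response vanishes when $\iota=0$, and otherwise only its sign depends on $\bb^\star$. Given the chain and its refresh times, $(y_1,\dots,y_n)$ therefore takes at most $2^F$ values. So any estimator is within $r$ of $\bb^\star$ with conditional probability at most $2^F/(2k)$.

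By hypothesis, $\varrho N\le(L+t)/16$. If $\varrho N\le t/4$, the estimator fails with probability at least
$$\tfrac12\P(F=0)=\tfrac12(1-\varrho)\{1-\varrho(1-\gamma)\}^{n-1}\ge\tfrac14e^{-2\varrho N}\ge\tfrac14e^{-t/2}>e^{-t}.$$
Otherwise $L>3t\ge9$ and $\E F\le\varrho+\varrho N\le1/2+L/12$. With probability at least $1/2$ we then have $F\le1+L/6$, in which case $2^F/(2k)\le2^{1+L/6}e^{1-L}\le1/2$. The estimator fails with probability at least $1/4>e^{-t}$. Since $r$ was arbitrary, $\mathfrak R(t)=\infty$.
\end{proof}

Part (b) uses responses that are usually zero and occasionally large, a device familiar from \citet{DLLO16} and \citet{SZF20}. We smooth the large values so that the construction applies to every conditional mean.

\begin{proof}[Proof of Theorem \ref{t3}(b)]
Let $\bx$ be uniform on $\{\pm\sqrt2\}^d$ under $\pi$. Put $p'=p/(p-1)$ and $r=\{c(sL+t)/n\}^{1/p'}$, where $c\le1/8$ will be chosen below. If $r\ge1$, part (a) applies, so assume $r<1$. For $\bu$ equal to $\bm0$ or to an $s$-sparse unit vector, we construct a model $\P_{\bu}\in\mathcal P$ with $\bb^\star=r\bu$ and
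\begin{equation}\label{kl}
\KL(\P_{\bu}\|\P_{\bm0})\le C_\delta nr^{p'}=cC_\delta(sL+t).
\end{equation}
If $\delta>1$, independent Gaussian errors with $(1+\delta)$-th absolute moment $1$ suffice. If $\delta\le1$, then for $\mu\in\mathbb R$ put $\varpi_\mu=\min\{1,\max(|\mu|,r)\}^{p'}$. Let $Q_\mu$ be the law of a variable $Y$ that is $0$ with probability $1-\varpi_\mu$, and is otherwise Gaussian with mean $\mu/\varpi_\mu$ and standard deviation $\varpi_\mu^{-1/p}$. Then $\E Y=\mu$. If $|\mu|\le1$, we have $\|Y\|_{L_p}\le|\mu|\varpi_\mu^{-1/p'}+1\le2$. If $|\mu|>1$, then $Y-\mu$ is standard Gaussian. In both cases $\|Y-\mu\|_{L_p}\le3$.

Given the chain, draw $3y_i$ independently from $Q_{\mu_i}$, where $\mu_i=3r\bx_i^\T\bu$. Assumption \ref{a3} then holds. With $z=\max\{1,|\mu|/r\}$, we have $r^{p'}=\varpi_0\le\varpi_\mu\le r^{p'}z^{p'}$. The atom at zero contributes a non-positive term to the divergence, and the formula for Gaussian laws gives
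$$\KL(Q_\mu\|Q_0)\le\varpi_\mu\Big\{\Big(1+\frac1p\Big)\log\frac{\varpi_\mu}{\varpi_0}+\frac{\mu^2\varpi_0^{2/p}}{2\varpi_\mu^2}\Big\}\le(2p'+1)r^{p'}z^{p'+2}.$$
The law of the chain does not depend on $\bu$. Summing over $i$ and applying Khintchine's inequality to $\bx_i^\T\bu$ proves \eqref{kl}.

Now consider the $(2k)^s$ unit vectors with exactly one non-zero entry, equal to $\pm s^{-1/2}$, in each of $s$ disjoint groups of $k$ coordinates. At most $e^{0.57s}(2k-1)^{s/4}$ of them differ from a given one in at most $s/4$ groups. Greedy selection thus gives a subset $\mathcal V$ with mutual distances at least $1/2$ and $\log|\mathcal V|\ge c_1sL$, for an absolute constant $c_1>0$. Choose $c$ so that the bound \eqref{kl} is at most $\frac14\max\{c_1sL,t\}$.

We finish with two standard testing bounds \citep[Chapter 2]{Tsy09}. If $c_1sL>t$, Fano's inequality shows that every test among $\{\P_{\bu}:\bu\in\mathcal V\}$ has maximal error probability at least $1-(c_1sL/4+\log2)/(c_1sL)>1/2$. If $c_1sL\le t$, every test between $\P_{\bm0}$ and one $\P_{\bu}$ has maximal error probability at least $\frac14e^{-\KL(\P_{\bu}\|\P_{\bm0})}\ge\frac14e^{-t/4}>e^{-t}$. In either case $\mathfrak R(t)\ge r/4$.
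\end{proof}

\section{Discussion}\label{sec6}

Dependence and heavy tails play separate roles in this model. The spectral gap and the moments of the covariates determine how many observations are needed before any error guarantee is possible. Beyond that point, the moments of the errors determine the rate. The reason is that a slow chain delays the exploration of the design, whereas each repeated visit to a state still brings a new, conditionally centered error. In particular, one need not estimate the spectral gap to tune AHR.

Conditional centering is essential for this conclusion. If the errors are merely uncorrelated with the covariates under the stationary law, the mixing time can enter the minimax rate, as \citet{BJN20} show for least squares problems. The threshold is also a worst case over Assumptions \ref{a1}--\ref{a4}, and designs with more structure may need fewer observations.

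Three limitations remain. First, the multiscale estimator establishes the minimax rate but is not computationally practical. For the convex AHR estimator we have proved optimality only at moderate confidence and, when $q>4$ and $\delta<1$, only under the additional condition \eqref{size2} with $m=s$. Second, the optimal tuning uses $s$ and the moment parameters. Third, our constants are not optimized and depend on $q$, so the results do not identify the threshold for bounded covariates.

\end{document}
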